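\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\let\labelindent\relax
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Exact Limits of Threshold Policies for Remote Patient\\ Monitoring with a Deadline or Discharge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandak, Thapa, Bambos and Scheinker proved that a threshold policy is optimal for a two-tier remote patient monitoring (RPM) service, under a bound on the discount factor $\gamma$ that they believed to be unnecessary. We determine how far this bound can be relaxed in their model, where switching and ordinary monitoring are free and health drifts downwards under ordinary monitoring. The answer depends on how the service ends. For an open-ended service with an unbounded health scale, no bound is needed. If recovered patients are discharged, their bound is necessary and sufficient for threshold optimality to hold for all values of the other parameters. If instead the service has a deadline, with an unbounded health scale, the exact condition is an inequality in Catalan numbers. It reduces to $\gamma\mu_o\le(\sqrt5-1)/2$ when the worsening probability $\mu_o$ is at least $(5-\sqrt5)/4$, and it follows a $3/2$-power law as $\mu_o\downarrow1/2$. We also construct long-deadline instances in which every threshold schedule loses almost the entire critical cost at some initial state, which is the largest possible loss. With discharge, the worst-case approximation factor of stationary threshold policies is exactly the ratio of the critical cost to the intensive monitoring cost.
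\end{abstract}

\section{Introduction}

A Remote Patient Monitoring (RPM) service must decide when a patient should receive more attention. Intensive monitoring improves the chance of recovery, but it burdens the patient. A threshold policy resolves this trade-off by using intensive monitoring exactly when the patient's health is at or below some level. Such a rule is easy to explain and to operate, so it is useful to know when nothing is lost by adopting it.

Chandak et al.\ \cite{CTBS} model health as a controlled random walk that stops at a critical state. They prove that a threshold policy is optimal, for an unbounded health scale, provided that
\begin{equation}\label{eq:b}
\frac{\gamma\mu_o(1+\gamma\mu_o)}{1-\gamma^2\lambda_o\mu_o}\le1 .
\end{equation}
Here $\gamma$ is the discount factor, and $\lambda_o$ and $\mu_o$ are the probabilities of improving and worsening under ordinary monitoring. This is condition b) of their Theorem 2, and they conjecture that it can be dropped. Later threshold theorems for this model, on multidimensional health states \cite{multi} and on safe learning \cite{safe}, still assume a small discount factor, and the proof in \cite{safe} invokes \eqref{eq:b} itself. In related models, Grand-Cl\'ement et al.\ \cite{ICU} give an example of a non-threshold optimal policy for transfers to intensive care, and Liang \cite{Liang} uses parity classes and likelihood ratios to schedule reviews of an uncontrolled walk with two barriers.

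In \cite{CTBS,multi,safe}, a patient leaves the service only by becoming critical. However, a monitoring program may also end on a fixed date, or when the patient has recovered. A very sick patient may then have little chance of reaching the end safely, and the optimal policy may withdraw intensive monitoring from that patient. Reduced effort far from a goal is a familiar effect in models of races \cite{HV}. The question here is exactly when it overturns the threshold structure, and at what cost.

In this paper we answer this question for both kinds of ending. As a baseline, a short maximum principle confirms the conjecture of \cite{CTBS} for the open-ended service. With discharge, on the other hand, \eqref{eq:b} cannot be replaced by any weaker condition on $(\gamma,\lambda_o)$. Our main result gives the exact condition on $(\gamma,\lambda_o)$ for every deadline, when the health scale is unbounded. We then prove tight worst-case bounds on the loss of threshold policies.

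Structural results are usually proved by showing that the dynamic programming operator preserves a class of functions \cite{SM}. Here the relevant form of convexity can be lost next to the critical state. We control it by comparing the optimal value with all time shifts of the value of ordinary monitoring. The idea of counting crossings with shifted solutions goes back to Kolmogorov, Petrovskii and Piskunov \cite{KPP}, and we combine it with a standard variation-diminishing argument \cite{Karlin}.

Section \ref{sec:model} describes the model. Section \ref{sec:analysis} gives the exact conditions for threshold optimality, and Section \ref{sec:performance} bounds the loss when they fail. Section \ref{sec:conclusions} lists the questions that remain. All proofs are in Appendix \ref{app:proofs}.

\section{The RPM Service Model}\label{sec:model}

We use the simplified service of \cite{CTBS}. In period $t$ the patient has a {\bf health state} $h_t\in\{0,1,2,\dots\}$. State $0$ is {\bf critical}: on reaching it, the patient pays $C_c$ and the service stops. At any other state the service selects one of two tiers.
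\begin{enumerate}[label=\alph*)]
\item {\em Ordinary monitoring} is free. Health rises by one with probability $\lambda_o$ and falls by one with probability $\mu_o=1-\lambda_o$.
\item {\em Intensive monitoring} costs $C_i$. The corresponding probabilities are $\lambda_i$ and $\mu_i=1-\lambda_i$.
\end{enumerate}
Changing tiers is free, and a cost paid at time $t$ is multiplied by $\gamma^t$. The following assumption is in force throughout, including in all statements quantified over parameters.

\begin{assumption}
\begin{enumerate}[label=\alph*)]
\item $0<\lambda_o<1/2$ and $\lambda_o<\lambda_i\le1$.
\item $0<C_i\le C_c$ and $0<\gamma<1$.
\end{enumerate}
\end{assumption}

\subsection{Ending the Service}

\begin{definition}{\bf Three RPM Services.}
\begin{enumerate}[label=\alph*)]
\item The {\em open-ended service} stops only at state $0$. This is the asymptotic regime of \cite{CTBS}.
\item The {\em service with discharge at $H\ge2$} also stops, at no cost, when health reaches $H$.
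\item The {\em service with deadline $N\ge1$} also stops at time $N$, at no cost unless $h_N=0$.
\end{enumerate}
In a) and c) the health scale is unbounded.
\end{definition}

A {\bf threshold policy} uses intensive monitoring exactly at the states $1\le h\le\bar h$, for some $\bar h\ge0$. With a deadline, we allow a different threshold $\bar h_n$ for each number $n$ of remaining periods. The policy $\pi_o$, which always uses ordinary monitoring, is the threshold policy with $\bar h=0$.

\subsection{Optimal Monitoring Control}

Let $V_\pi(h)$ be the expected discounted cost of policy $\pi$ from initial state $h$, and let $V^*(h)$ be its minimum over all policies. A policy is optimal if it attains $V^*(h)$ for every $h$. Put
\[
a=\gamma\mu_o,\quad b=\gamma\lambda_o,\quad d=\gamma(\lambda_i-\lambda_o),\quad \theta=C_i/d,
\]
and write $DV(h)=V(h-1)-V(h+1)$ for $h\ge1$. Taking the cheaper of the two tiers gives the monotone operator
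\begin{multline}\label{eq:B}
\Bcal V(h)=aV(h-1)+bV(h+1)\\-d\,\big(DV(h)-\theta\big)^+ .
\end{multline}
Intensive monitoring is strictly better when $DV(h)>\theta$, and strictly worse when $DV(h)<\theta$. Hence a nonincreasing $DV$ yields a threshold rule.

Without a deadline, $V^*=\Bcal V^*$ at all nonterminal states \cite{Bertsekas}, with $V^*(0)=C_c$ and, under discharge, $V^*(H)=0$. With a deadline, let $V_n$ be the optimal value when $n$ periods remain. Then $V_n(0)=C_c$ and
\[
V_0(h)=0,\qquad V_{n+1}(h)=\Bcal V_n(h)\qquad(h\ge1),
\]
so the optimal decisions are determined by $DV_0,\dots,DV_{N-1}$.

Let $T$ be the hitting time of $0$, and let $\EE_h$ and $\PP_h$ refer to the open-ended service under $\pi_o$, started at $h$. The value of $\pi_o$ with $n$ periods remaining is
\[
u_n(h)=C_c\,\EE_h\big[\gamma^T\mathbf 1\{T\le n\}\big].
\]
By \cite[Lemma 1]{CTBS}, $\EE_h[\gamma^T]=\phi^h$, where $\phi$ is the root in $(0,1)$ of $\phi=a+b\phi^2$.

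\section{Threshold Analysis}\label{sec:analysis}

We fix the discount factor and the dynamics under ordinary monitoring. As in \eqref{eq:b}, we ask whether a threshold policy is optimal regardless of the costs and of the effectiveness of intensive monitoring. Our first lemma settles the open-ended case, and shows that with a deadline it is enough to examine the two sickest states.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=\alph*)]
\item In the open-ended service, $DV^*$ is nonincreasing and a threshold policy is optimal.
\item If $DV_n(1)\ge DV_n(2)$ for every even $n<N$, then $DV_n$ is nonincreasing for every $n<N$. The same implication holds for $u_n$.
\end{enumerate}
\end{lemma}

Part a) might suggest that \eqref{eq:b} has no meaning for the model. In fact, it is the exact condition for the service with discharge. As noted in \cite{safe}, it can be written as $\gamma\le\gamma_b$, where
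\[
\gamma_b=\tfrac12\big(\sqrt{1+4/\mu_o}-1\big).
\]

\begin{theorem}\label{thm:discharge}
Fix $\gamma$ and $\lambda_o$. The service with discharge has an optimal threshold policy for all $H,\lambda_i,C_i,C_c$ if and only if $\gamma\le\gamma_b$. If $\gamma>\gamma_b$, there is a counterexample with $H=3$.
\end{theorem}

The sufficiency argument is that of \cite{CTBS}. It uses only that $V^*$ is nonnegative and that ordinary monitoring is always available. The counterexample shows that these two facts cannot give a better bound.

We next consider deadlines. Let $K_l=\binom{2l}{l}/(l+1)$ be the Catalan numbers, put $\kappa=\mu_o(1-\gamma\lambda_o)$, and define
\begin{equation}\label{eq:Psi}
\Psi_m(\gamma)=\frac{\gamma\mu_o}{\lambda_o}\sum_{l=1}^{m}(\gamma^2\lambda_o\mu_o)^{l-1}\big(K_{l-1}-\kappa K_l\big)^+ .
\end{equation}
Only finitely many terms are nonzero, even for $m=\infty$. The following is our main result.

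\begin{theorem}\label{thm:deadline}
Fix $\gamma$, $\lambda_o$ and $N$. The service with deadline $N$ has an optimal threshold policy for all $\lambda_i,C_i,C_c$ if and only if
\[
\Psi_{\lfloor (N-1)/2\rfloor}(\gamma)\le1 .
\]
\end{theorem}

The condition says that $Du_n$ is nonincreasing for all $n<N$. Its necessity follows by taking an intensive tier that is cheap and barely effective, so that $V_n$ is close to $u_n$. The harder part is that such a tier is the worst case: if no weak tier breaks the threshold structure, then no tier does.

To prove this, we measure the optimal cost in units of time. Let $\chi(x)=\min\{1,(1+x/2)^+\}$ and define
\begin{equation}\label{eq:U}
U(t,h)=C_c\,\EE_h\big[\gamma^T\chi(t-T)\big],\qquad t\in\mathbb R .
\end{equation}
We write $\equiv$ for congruence modulo $2$. Since $T\equiv h$, the function $U(\cdot,h)$ linearly interpolates the values $u_n(h)$ at the integers $n\equiv h$. For $h\ge1$ it vanishes up to $t=h-2$ and is strictly increasing afterwards. For $1\le h\le n$ with $h\equiv n$, we have $0<V_n(h)\le u_n(h)$. So there is a unique {\bf effective deadline} $\tau_n(h)\in(h-2,n]$ with
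\[
V_n(h)=U(\tau_n(h),h).
\]

\begin{lemma}\label{lem:tau}
Suppose that $Du_k$ is nonincreasing for all $0\le k<N$. Then
\[
\tau_n(h)\le\tau_n(h+2)
\]
whenever $n\le N$, $1\le h\le n-2$ and $h\equiv n$.
\end{lemma}

Thus, within a parity class, optimal monitoring shortens the effective deadline most for the sickest patients. This lets us transfer the inequality required in Lemma \ref{lem:basic} b) from $u_n$ to $V_n$.

Our next theorem solves the condition when all deadlines are considered together.

\begin{theorem}\label{thm:critical}
For each $\lambda_o$, the equation $\Psi_\infty(\gamma)=1$ has a unique solution $\gamma_c$ in $(0,1)$, and $\gamma_c>\gamma_b$. The service with a deadline has an optimal threshold policy for all $N,\lambda_i,C_i,C_c$ if and only if $\gamma\le\gamma_c$. Moreover:
\begin{enumerate}[label=\alph*)]
\item If $\mu_o\ge(5-\sqrt5)/4\approx0.691$, then
\[
\gamma_c=\frac{\sqrt5-1}{2\mu_o}.
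\]
\item As the downward drift $\eps=\mu_o-\lambda_o$ tends to $0$,
\[
1-\gamma_c\sim\frac{4}{3\sqrt{3\pi}}\;\eps^{3/2}.
\]
\end{enumerate}
\end{theorem}

For comparison, $1-\gamma_b\sim2\eps/3$. For a slowly deteriorating patient, the guarantee therefore extends to discounting time scales $1/(1-\gamma)$ of order $\eps^{-1}$ with discharge, and of order $\eps^{-3/2}$ with a deadline, but no further.

\section{Performance}\label{sec:performance}

We now examine what happens beyond these bounds. Table \ref{tab:gamma} shows that they are exceeded at moderate discount factors.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
$\lambda_o$ & $0.1$ & $0.2$ & $0.3$\\
\hline
Discharge ($\gamma_b$) & $0.667$ & $0.725$ & $0.796$\\
Deadline ($\gamma_c$) & $0.687$ & $0.773$ & $0.883$\\
\hline
\end{tabular}
\caption{Largest discount factors that guarantee threshold optimality}
\label{tab:gamma}
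\end{table}

For a concrete example, take the parameters of \cite[Fig.\ 2(a)]{CTBS}: $\lambda_o=0.2$, $\lambda_i=0.3$, $\gamma=0.9$, $C_i=1$ and $C_c=20$. Without a deadline, $\pi_o$ is optimal. With a deadline, \eqref{eq:B} gives $V_2(1)=13.6$ and $V_2(2)=9.568$, so
\[
DV_2=(10.432,\ 13.6,\ 9.568,\ 0,\ \dots),\qquad\theta=100/9 .
\]
With three periods left, intensive monitoring is thus optimal at $h=2$ and nowhere else.

One might hope that a well-chosen schedule of thresholds is always nearly optimal. The trivial guarantee is that $\pi_o$ loses at most $C_c$ at every state. Our next result shows that no smaller multiple of $C_c$ can be guaranteed.

\begin{theorem}\label{thm:regret}
Fix $\lambda_o<\lambda_i<1/2$. There is a constant $A$, depending only on $\lambda_o$ and $\lambda_i$, with the following property. In the service with deadline $N$, $C_i=C_c/N$ and $\gamma\ge1-N^{-2}$, every threshold policy $\pi$ has an initial state $h$ at which
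\[
V_\pi(h)-V^*(h)\ge\big(1-AN^{-1/3}\big)\,C_c .
\]
\end{theorem}

Since $V^*\le C_c$, the cost at that state is also at least $2-o(1)$ times the optimum. The reason is that a threshold policy draws health trajectories together. Some initial state then leads, with high probability, to a patient who becomes critical just before the deadline. That patient pays both for the monitoring and for the critical event. Slightly more monitoring would very likely have avoided the event, or else the monitoring was not worth starting.

With discharge, the multiplicative loss can be much larger.

\begin{theorem}\label{thm:ratio}
Fix $R\ge1$, and consider services with discharge and $C_c/C_i=R$.
\begin{enumerate}[label=\alph*)]
\item Every such service has a threshold policy with $V_\pi\le RV^*$ at all states.
\item For each $R'<R$, there is such a service in which every threshold policy has $V_\pi(h)>R'V^*(h)$ at some state $1\le h<H$.
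\item There is such a service in which every threshold policy has $V_\pi(H-1)>\frac12\sqrt R\;V^*(H-1)$.
\end{enumerate}
\end{theorem}

Parts a) and b) identify the worst-case factor as exactly $C_c/C_i$. By part c), the factor is unbounded in $R$ even if the threshold is chosen after the initial state is known.

\section{Conclusions and Extensions}\label{sec:conclusions}

We have found the exact range of discount factors that guarantees threshold optimality in three versions of the two-tier service. It is $(0,1)$ for the open-ended service, $(0,\gamma_c]$ with a deadline, and the range $(0,\gamma_b]$ of \cite{CTBS} with discharge. Beyond these ranges there are instances in which threshold policies perform poorly, so the way a program ends should be part of its model.

Several questions remain. Our deadline results assume an unbounded health scale and no cost after the deadline. A reflecting top state or a health-dependent terminal cost may change the critical discount factor. The bad initial state in Theorem \ref{thm:regret} depends on the policy, so that theorem does not cover schedules tailored to each patient's initial state. Finally, we do not know whether the order $\sqrt R$ in Theorem \ref{thm:ratio} c) is tight.

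\appendices

\section{Proofs}\label{app:proofs}

Except in the proof for Theorem \ref{thm:ratio}, we scale the costs so that $C_c=1$. Note that $a+b=\gamma$, $0<b<a$ and $0<d\le a$.

Let $q_k(h)=\gamma^k\PP_h(T=k)$, so that $q_k(0)=\mathbf 1\{k=0\}$. For $h\ge1$, the first-passage formula \cite[Ch.\ XIV]{Feller} states that
\begin{equation}\label{eq:q}
q_k(h)=\frac hk\binom{k}{(k+h)/2}a^{(k+h)/2}\,b^{(k-h)/2}
\end{equation}
if $k\ge h$ and $k\equiv h$, and that $q_k(h)=0$ otherwise.

\subsection{Proof for Lemma \ref{lem:basic}}

\begin{proof}
The quantity $\Bcal V(h)$ is one fixed nondecreasing function of $V(h-1)$ and $V(h+1)$. Induction on $n$ therefore shows that $V_n$ is nonincreasing in $h$ and that $0\le V_n(h)\le u_n(h)\le\phi^h$. Since $V_{n+1}(h)\ge\min\{C_i,aV_n(h-1)\}$, we also have $V_n(h)>0$ for $h\le n$. Starting from $V_1(h)=V_0(h)$ for even $h$, induction further gives
\begin{equation}\label{eq:parity}
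V_{n+1}(h)=V_n(h)\qquad\text{if }h\equiv n .
\end{equation}

Define
\[
f(x)=ax-d(x-\theta)^+,\qquad g(x)=bx+d(x-\theta)^+ .
\]
Both functions are nondecreasing, and $f(x)+g(x)=\gamma x$. By \eqref{eq:B},
\begin{align*}
\Bcal V(h)&=\gamma V(h+1)+f(DV(h))\\
&=\gamma V(h-1)-g(DV(h)).
\end{align*}
Use the first form at $h-1$ and the second at $h+1$. For $h\ge2$ this gives
\begin{equation}\label{eq:D}
D(\Bcal V)(h)=f(DV(h-1))+g(DV(h+1)).
\end{equation}

a) In the open-ended service $V^*=\lim_nV_n$. Hence $DV^*\ge0$, and $DV^*(h)\to0$ as $h\to\infty$. Suppose that $DV^*(h)<DV^*(h+1)$ for some $h\ge1$. Then the maximum of $DV^*$ over $\{h,h+1,\dots\}$ is positive and is attained at some $k>h$. By \eqref{eq:D}, $DV^*(k)\le\gamma DV^*(k)$, a contradiction. So $DV^*$ is nonincreasing, and $\{h:DV^*(h)>\theta\}$ is a finite initial segment.

b) The sequence $DV_0=(1,0,0,\dots)$ is nonincreasing. Suppose that $DV_n$ is nonincreasing and $n+1<N$. By \eqref{eq:D}, $DV_{n+1}$ is nonincreasing on $h\ge2$. If $n+1$ is even, the comparison of $h=1$ with $h=2$ is the hypothesis. If $n$ is even, \eqref{eq:D} and \eqref{eq:parity} give
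\[
DV_{n+1}(2)\le\gamma DV_n(1)\le DV_n(1)=DV_{n+1}(1).
\]
The same proof, with the terms containing $d$ omitted, applies to $u_n$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:discharge}}

\begin{proof}
For sufficiency we repeat the argument of \cite{CTBS}. Suppose that a function $V$ satisfies
\begin{align*}
V(h)&\le aV(h-1)+bV(h+1),\\
V(h+1)&\le aV(h)+bV(h+2).
\end{align*}
Multiplying these by $1+a$ and $1+b$, respectively, and adding them gives
\begin{multline}\label{eq:two}
(1-ab)\big(V(h)+V(h+1)\big)\\
\le a(1+a)V(h-1)+b(1+b)V(h+2).
\end{multline}
This applies to $V^*\ge0$ for $1\le h\le H-2$. Under \eqref{eq:b} we have $b(1+b)<a(1+a)\le1-ab$. Hence $DV^*(h)\ge DV^*(h+1)$, and a threshold policy is optimal.

Now suppose that \eqref{eq:b} fails, and take $H=3$. The value $u$ of $\pi_o$ has $u(1)=a/(1-ab)$ and $u(2)=a^2/(1-ab)$. Their sum exceeds $1$, so we can fix $\theta\in(0,1)$ with
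\[
Du(1)=1-u(2)<\theta<u(1)=Du(2).
\]
Let $\lambda_i\downarrow\lambda_o$ with $C_i=d\theta$. On functions with values in $[0,1]$, the last term of \eqref{eq:B} has size at most $d$. So $|V^*-u|\le d/(1-\gamma)$, and for small $d$ we have $DV^*(1)<\theta<DV^*(2)$. The unique optimal tier is then ordinary at $h=1$ and intensive at $h=2$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:tau}}

Conditioning on the first step in \eqref{eq:U} gives, for real $t$ and $h\ge1$,
\begin{equation}\label{eq:Urec}
U(t+1,h)=aU(t,h-1)+bU(t,h+1).
\end{equation}
Conditioning on the first visit to $j$ gives, for $h,j\ge0$,
\begin{equation}\label{eq:Uconv}
U(t,h+j)=\sum_kq_k(h)\,U(t-k,j).
\end{equation}
The sum is finite, because $U(t,j)=0$ for $t\le-2$. We first prove a crossing property that involves only ordinary monitoring.

\begin{lemma}\label{lem:cross}
Fix $e\in[0,a]$ and $\rho\ge0$. For real $r$ and $h\ge1$, let
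\begin{multline*}
Z(r,h)=(a-e)U(r,h-1)+(b+e)U(r,h+1)\\-U(r+1-\rho,h).
\end{multline*}
If $Z(r,h)>0$, then $Z(r,h+2)\ge0$.
\end{lemma}

\begin{proof}
Write $z(r)=Z(r,1)$ and $y(r)=\gamma-U(r+1,1)$.

{\em Step 1: $y(r+2)/y(r)$ is nondecreasing on $[-2,\infty)$.}
By \eqref{eq:q}, $q_{2l+1}(1)=aK_l(ab)^l$. These numbers sum to $\phi\le\gamma$. So for integers $j\ge-1$,
\[
y_j:=y(2j)=\gamma-\phi+\sum_{l\ge1}aK_{j+l}(ab)^{j+l}>0 .
\]
The Catalan numbers are log-convex, because
\begin{equation}\label{eq:cat}
K_l/K_{l-1}=4-6/(l+1)
\end{equation}
increases with $l$. Sums of log-convex sequences are log-convex, so $y_jy_{j+2}\ge y_{j+1}^2$. For $r=2j+2\alpha$ with $0\le\alpha\le1$,
\[
\frac{y(r+2)}{y(r)}=\frac{(1-\alpha)y_{j+1}+\alpha y_{j+2}}{(1-\alpha)y_j+\alpha y_{j+1}} .
\]
The derivative in $\alpha$ has the sign of $y_jy_{j+2}-y_{j+1}^2$, which proves the claim.

{\em Step 2: if $z(r)<0$, then $z(r+2)<0$.}
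By \eqref{eq:Urec},
\begin{align*}
z(r)&=y(r-\rho)-y(r)-e\big(U(r,0)-U(r,2)\big),\\
y(r)&=b\big(U(r,0)-U(r,2)\big)+\gamma\big(1-U(r,0)\big).
\end{align*}
Since $U(r,0)=\chi(r)\le1$, it follows that
\begin{equation}\label{eq:z}
z(r)\ge y(r-\rho)-(1+e/b)\,y(r),
\end{equation}
with equality for $r\ge0$.

Suppose that $z(r)<0$. Because $e\le a$, the definition of $Z$ forces $U(r+1-\rho,1)>0$. Hence $r\ge r-\rho>-2$. Step 1 and \eqref{eq:z} now give
\[
\frac{y(r+2-\rho)}{y(r+2)}\le\frac{y(r-\rho)}{y(r)}<1+\frac eb .
\]
Equality holds in \eqref{eq:z} at $r+2>0$, so $z(r+2)<0$.

{\em Step 3: passing from time to health.}
By \eqref{eq:Uconv},
\begin{align*}
Z(r,h)&=\sum_kq_k(h-1)\,z(r-k),\\
Z(r,h+2)&=\sum_kq_k(h+1)\,z(r-k),
\end{align*}
where $k$ ranges over $h-1,h+1,h+3,\dots$. Suppose that $Z(r,h)>0$, and let $k_0$ be the first such $k$ with $z(r-k)\ge0$. Then $z(r-k)<0$ for $k<k_0$. By Step 2, $z(r-k)\ge0$ for all $k\ge k_0$.

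If $h=1$, then $k_0=0$, and every term of $Z(r,3)$ is nonnegative. If $h\ge2$, then by \eqref{eq:q} the ratio
\[
\omega_k=\frac{q_k(h+1)}{q_k(h-1)}=\frac ab\cdot\frac{h+1}{h-1}\cdot\frac{k-h+1}{k+h+1}
\]
is nonnegative and increasing in $k$. So $(\omega_k-\omega_{k_0})z(r-k)\ge0$ for each $k$, and $Z(r,h+2)\ge\omega_{k_0}Z(r,h)\ge0$.
\end{proof}

\begin{proof}[Proof for Lemma \ref{lem:tau}]
We use induction on $n$. The statement is empty for $n\le2$. Suppose that it holds for some $n<N$, and let $1\le h\le n-1$ with $h\equiv n+1$. Put
\[
t=\tau_n(h+1)\in(h-1,n],\qquad W=U(t,\cdot).
\]
Then $V_n(h+1)=W(h+1)$, and
\[
V_n(h-1)\le W(h-1),\qquad V_n(h+3)\ge W(h+3).
\]
These inequalities follow from the induction hypothesis, except in two cases. If $h=1$, both sides of the first equal $1$. If $h=n-1$, both sides of the second equal $0$. Monotonicity of $\Bcal$ now gives
\begin{equation}\label{eq:sandwich}
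\begin{aligned}
V_{n+1}(h)&\le\Bcal W(h),\\
V_{n+1}(h+2)&\ge\Bcal W(h+2).
\end{aligned}
\end{equation}

On the states congruent to $n$, the function $W$ is a convex combination of $u_k$ and $u_{k+2}$, for some $k$ with $0\le k\le n-2$. By the hypothesis of the lemma, $x=DW(h)$ and $x'=DW(h+2)$ satisfy $x\ge x'\ge0$. Set $e=d(1-\theta/x')$ if $x'>\theta$, and $e=0$ otherwise. Then $0\le e\le a$ and
\[
ex'=d(x'-\theta)^+,\qquad ex\le d(x-\theta)^+ .
\]
Let $Y(j)=(a-e)W(j-1)+(b+e)W(j+1)$. By \eqref{eq:B}, \eqref{eq:Urec} and \eqref{eq:sandwich},
\begin{align*}
V_{n+1}(h)&\le Y(h)\le U(t+1,h),\\
V_{n+1}(h+2)&\ge Y(h+2).
\end{align*}

Take any $s<\tau_{n+1}(h)$. Then $U(s,h)<V_{n+1}(h)\le Y(h)$, and in particular $s<t+1$. Lemma \ref{lem:cross}, with $r=t$ and $\rho=t+1-s$, gives
\[
U(s,h+2)\le Y(h+2)\le V_{n+1}(h+2).
\]
The function $U(\cdot,h+2)$ is strictly increasing from $\tau_{n+1}(h+2)$ onwards, so $s\le\tau_{n+1}(h+2)$. Letting $s\uparrow\tau_{n+1}(h)$ completes the induction.
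\end{proof}

\subsection{Proof for Theorem \ref{thm:deadline}}

\begin{proof}
Let $m=\lfloor(N-1)/2\rfloor$. For $j\ge0$ define
\[
S_j=(1+a)u_{2j-1}(1)-(1-b)u_{2j-1}(3),
\]
where $u_{-1}=0$. We have $u_{2j}=u_{2j-1}$ at odd states, and $u_{2j}(2)=au_{2j-1}(1)+bu_{2j-1}(3)$. Therefore
\begin{equation}\label{eq:S}
Du_{2j}(1)-Du_{2j}(2)=1-S_j .
\end{equation}
By \eqref{eq:q}, for $l\ge1$,
\begin{align*}
q_{2l-1}(1)&=K_{l-1}a^lb^{l-1},\\
q_{2l-1}(3)&=(K_l-K_{l-1})a^{l+1}b^{l-2}.
\end{align*}
Substituting these gives
\begin{equation}\label{eq:sigma}
\sigma_l:=S_l-S_{l-1}=\frac{\gamma\mu_o}{\lambda_o}(ab)^{l-1}\big(K_{l-1}-\kappa K_l\big).
\end{equation}
By \eqref{eq:cat}, the positive $\sigma_l$ precede all the others. Since $S_0=0$,
\begin{equation}\label{eq:max}
\Psi_m(\gamma)=\max_{0\le j\le m}S_j .
\end{equation}

{\em Sufficiency.} Suppose that $\Psi_m(\gamma)\le1$. By \eqref{eq:S}, \eqref{eq:max} and Lemma \ref{lem:basic} b), $Du_k$ is nonincreasing for all $0\le k<N$. So Lemma \ref{lem:tau} applies.

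Fix $1\le j\le m$, and put $n=2j-1$ and $t=\tau_n(1)\in(-1,n]$. Then $V_n(1)=U(t,1)$ and $V_n(3)\ge U(t,3)$. The inequality follows from Lemma \ref{lem:tau} if $n\ge3$, and from $U(t,3)=0$ if $n=1$. Hence
\begin{multline*}
(1+a)V_n(1)-(1-b)V_n(3)\\
\le(1+a)U(t,1)-(1-b)U(t,3)\le1,
\end{multline*}
because the middle expression is a convex combination of $S_0,\dots,S_j$. Using \eqref{eq:parity} and $V_{2j}(2)\le aV_n(1)+bV_n(3)$, we obtain
\begin{align*}
&DV_{2j}(1)-DV_{2j}(2)\\
&\quad=1-V_{2j}(2)-V_n(1)+V_n(3)\\
&\quad\ge1-(1+a)V_n(1)+(1-b)V_n(3)\ge0 .
\end{align*}
Also $DV_0(1)\ge DV_0(2)$. By Lemma \ref{lem:basic} b), $DV_n$ is nonincreasing for every $n<N$, so a threshold policy is optimal.

{\em Necessity.} Suppose that $\Psi_m(\gamma)>1$. By \eqref{eq:S} and \eqref{eq:max}, there are $n<N$ and $\theta\in(0,1)$ with $Du_n(1)<\theta<Du_n(2)$. Let $\lambda_i\downarrow\lambda_o$ with $C_i=d\theta$. By \eqref{eq:B}, $|V_n-u_n|\le nd$, so $DV_n(1)<\theta<DV_n(2)$ for small $d$.

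With $n+1$ periods remaining, every threshold policy then makes a strictly suboptimal decision at $h=1$ or at $h=2$. Each of these situations is reached with positive probability from some initial state, by consecutive downward steps. So no threshold policy is optimal.
\end{proof}

\subsection{Proof for Theorem \ref{thm:critical}}

\begin{proof}
For $\gamma\in[0,1]$ we have $\kappa\ge\mu_o^2>1/4$. By \eqref{eq:cat}, the number of nonzero terms in $\Psi_\infty$ is therefore bounded uniformly in $\gamma$. Each term is continuous and nondecreasing in $\gamma$, and the first equals $a+a^2$. So $\Psi_\infty$ is continuous and strictly increasing on $[0,1]$.

Identities \eqref{eq:sigma} and \eqref{eq:max} also hold at $\gamma=1$. There $T$ is finite almost surely, so $S_j\to a+b=1$. As $\sigma_l<0$ for large $l$, we get $\Psi_\infty(1)>1$.

At $\gamma=\gamma_b$ we have $S_1=a(1+a)=1-ab<1$. For $j\ge2$, inequality \eqref{eq:two} applies to $u_{2j}$ at $h=1$, because $u_{2j}\le u_{2j+1}$. Since $u_{2j}(3)>0$ and $b(1+b)<1-ab$, it gives $S_j<1$. The maximum of the $S_j$ is attained, so $\Psi_\infty(\gamma_b)<1$.

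Thus $\gamma_c$ exists, is unique and lies in $(\gamma_b,1)$. The criterion $\gamma\le\gamma_c$ follows from Theorem \ref{thm:deadline}.

a) Take $\gamma=(\sqrt5-1)/(2\mu_o)$, so that $a+a^2=1$. Then $\kappa=\mu_o-a(1-\mu_o)$, and the assumed bound on $\mu_o$ is equivalent to $\kappa\ge1/2$. Since $K_l\ge2K_{l-1}$ for $l\ge2$, only the first term of \eqref{eq:Psi} is nonzero. Hence $\Psi_\infty(\gamma)=1$.

b) Fix $c>0$, put $\gamma=1-c\eps^{3/2}$, and let $\eps\downarrow0$. From $\phi=a+b\phi^2$ we get $\lim_jS_j=\phi+\phi^2-\phi^3$. Therefore
\begin{equation}\label{eq:gap}
1-\Psi_\infty(\gamma)=(1-\phi)^2(1+\phi)-\sum_{l\ge1}(-\sigma_l)^+ .
\end{equation}
The equation for $\phi$ can also be written as
\[
\eps(1-\phi)+\lambda_o(1-\phi)^2=\phi(1-\gamma)/\gamma .
\]
This gives first $1-\phi=O(\eps^{3/4})$, and then $(1-\phi)^2\sim2c\eps^{3/2}$. So the first term on the right of \eqref{eq:gap} is asymptotic to $4c\eps^{3/2}$.

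By \eqref{eq:cat} and \eqref{eq:sigma},
\[
(-\sigma_l)^+=\frac{\gamma\mu_o}{\lambda_o}(4ab)^{l-1}\frac{K_{l-1}}{4^{l-1}}\Big(4\kappa-1-\frac{6\kappa}{l+1}\Big)^+ .
\]
Here $4\kappa-1=2\eps+O(\eps^{3/2})$ and $1\ge4ab=1-O(\eps^{3/2})$. Stirling's formula gives $4^{-l}K_l\sim\pi^{-1/2}l^{-3/2}$. Taking $l=\lceil x/\eps\rceil$ for fixed $x>0$, we find
\[
\eps^{-5/2}(-\sigma_l)^+\to\frac{x^{-3/2}}{\sqrt\pi}\Big(2-\frac3{2x}\Big)^+ .
\]
For small $\eps$, the left side vanishes on $x<1/2$ and is bounded by a constant times $x^{-3/2}$ elsewhere. By dominated convergence, $\eps^{-3/2}\sum_l(-\sigma_l)^+$ tends to
\[
\frac1{\sqrt\pi}\int_{3/4}^\infty\Big(2x^{-3/2}-\frac32x^{-5/2}\Big)dx=\frac{16}{3\sqrt{3\pi}} .
\]
For small $\eps$, \eqref{eq:gap} is thus positive if $c>4/(3\sqrt{3\pi})$ and negative if $c<4/(3\sqrt{3\pi})$. Monotonicity of $\Psi_\infty$ gives the claim.
\end{proof}

\subsection{Proof for Theorem \ref{thm:regret}}

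\begin{proof}
All implied constants depend only on $\lambda_o$ and $\lambda_i$. By increasing $A$, we may assume that $N$ is large. The undiscounted cost of any trajectory is at most $2$, so discounting changes any value by at most $2(1-\gamma^N)\le2/N$. We may therefore work with $\gamma=1$. Put
\[
\delta=\lambda_i-\lambda_o,\qquad\beta=\mu_i-\lambda_i>0,\qquad w=N^{2/3},
\]
and recall that $\eps=\mu_o-\lambda_o>\beta$.

{\em Step 1: choosing the initial state.}
Fix a threshold policy $\pi$, and let $\xi_0,\dots,\xi_{N-1}$ be independent and uniform on $[0,1]$. Define a walk $X$ on all of $\mathbb Z$ with $X_0=h$. At time $t$ it uses the intensive tier if $X_t\le\bar h_{N-t}$, and the ordinary tier otherwise. It moves up if $\xi_t$ is at most the improvement probability of that tier, and down otherwise. Until its first visit $T$ to $0$, this walk is the patient's health under $\pi$. We set $T=\infty$ if there is no such visit.

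Consider two copies at positions of equal parity, driven by the same $\xi_t$. The lower copy moves up whenever the upper one does. So the copies never cross, and their distance never increases. This has two consequences. First, the mean $M(h)=\EE[X_N]$ satisfies
\[
0\le M(h+2)-M(h)\le2 .
\]
Second, changing one $\xi_t$ changes $X_N$ by at most $2$. By the Efron--Stein inequality \cite[Thm.\ 3.1]{BLM}, a function of $N$ independent variables with this property has variance at most $2N$.

We have $M(2)\le2-\beta N\le-w$ and $M(h)\ge h-N$. Let $h$ be the largest even state with $M(h)\le-w$. Then
\begin{equation}\label{eq:M}
-w-2\le M(h)=h-\eps N+2\delta I\le-w,
\end{equation}
where $I$ is the expected number of intensive steps among all $N$ steps of $X$.

{\em Step 2: the cost of $\pi$.}
By Chebyshev's inequality,
\[
\PP(T>N)\le\PP(X_N>0)\le2N/w^2=2N^{-1/3}.
\]
The process $X_t+\beta t$ is a supermartingale. Applying this from time $T$ onwards gives
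\[
\EE\big[X_N\mathbf 1\{T\le N\}\big]\le-\beta\,\EE\big[(N-T)^+\big].
\]
Consequently,
\[
\EE\big[(N-T)^+\big]\le\frac{\EE|X_N|}{\beta}\le\frac{w+2+\sqrt{2N}}{\beta}.
\]
The patient pays $1/N$ for each intensive step of $X$, except for at most $(N-T)^+$ steps taken after the service has stopped. Hence
\begin{equation}\label{eq:lower}
V_\pi(h)\ge1+I/N-O(N^{-1/3}).
\end{equation}

{\em Step 3: the optimal cost.}
Let $J=\lceil I+(w+1)/\delta\rceil$. If $J>N$, then $V^*(h)\le1<J/N$. Otherwise, use intensive monitoring in the first $J$ periods and ordinary monitoring afterwards. The corresponding unstopped walk has independent steps of variance at most $1$. Its mean decreases in time, and by \eqref{eq:M} its final mean is $h-\eps N+2\delta J\ge w$. By Kolmogorov's maximal inequality, it visits $0$ with probability at most $N/w^2$. In both cases,
\[
V^*(h)\le J/N+N^{-1/3}=I/N+O(N^{-1/3}).
\]
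Subtracting this from \eqref{eq:lower} proves the theorem.
\end{proof}

\subsection{Proof for Theorem \ref{thm:ratio}}

\begin{proof}
Scale the costs so that $C_i=1$ and $C_c=R$.

a) Value iteration shows that $V^*$ is nonincreasing. If $DV^*(H-1)>\theta$, then intensive monitoring is optimal at $H-1$. So $V^*(h)\ge V^*(H-1)\ge1$ for all $h<H$. The policy $\pi_o$ costs at most $R$ and thus meets the bound.

Otherwise $DV^*(H-1)\le\theta$. Let $h\ge1$ be the smallest state with $DV^*(h)\le\theta$. If the maximum of $DV^*$ over $\{h,\dots,H-1\}$ exceeded $\theta$, it would be attained at some $k$ with $h<k<H-1$. Then \eqref{eq:D} would give $DV^*(k)\le\gamma DV^*(k)$, which is impossible. So the threshold $h-1$ is optimal.

For b) and c), we compute at the limiting parameters $\gamma=1$ and $\lambda_o=0$, with $H$ and $\lambda_i\in(0,1)$ fixed. There are finitely many stationary policies, and under each of them the service stops almost surely. Their values solve nonsingular linear systems, and so are continuous in $(\gamma,\lambda_o)$ at this point. Strict inequalities between these values therefore persist for nearby parameters that satisfy Assumption 1.

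At the limiting parameters, a threshold $\bar h\le H-2$ never leads to discharge, so it costs at least $R$ from state $H-1$. The only other threshold policy always uses intensive monitoring.

b) Take $H\ge R^2+2$. One intensive step followed by $\pi_o$ shows that $V^*(H-1)\le1+\mu_iR$. From state $1$, the policy that is always intensive costs at least $\lambda_i^{H-1}(H-1)$, whereas $V^*(1)\le R$. So every threshold policy has a state at which
\[
\frac{V_\pi(h)}{V^*(h)}\ge\min\Big\{\frac{R}{1+\mu_iR},\ \lambda_i^{H-1}R\Big\}.
\]
This exceeds $R'$ when $\lambda_i$ is close enough to $1$.

c) Take $\lambda_i=1/2$, $H\ge R+2$ and $L=\lceil\sqrt R\rceil$, and start at $H-1$. The policy that is always intensive runs for $H-1$ periods on average. So every threshold policy costs at least $R$.

Now use intensive monitoring exactly at the states $H-L<h<H$. By the gambler's ruin formulas, the patient spends $L-1$ periods there on average, and reaches $H-L$ before $H$ with probability $1/L$. From $H-L$ the patient moves directly down to $0$. Hence
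\[
V^*(H-1)\le L-1+R/L<2\sqrt R ,
\]
which proves the claim.
\end{proof}

\end{document}
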